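# The price of repeated labels for similarity search among hierarchical data objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gollapudi and Panigrahy gave a locality-sensitive hash for leaf-labeled trees under a recursive Earth Mover's Distance, assuming that no label occurs twice in a tree. We determine how far their guarantee extends when the labels are unrestricted. Consider weighted trees with at most $N$ leaves, all at a common depth of at most $\log_2 N$, and fix $\epsilon\in(0,1)$. We ask for the largest $\delta$ such that a data-independent hash separates distance at most $\delta$ from distance at least $1-\epsilon$, with matching probabilities $3/4$ and $1/4$. We show that it is
$$\delta=N^{-\Theta(\log\log\log N/\log\log N)}.$$
The impossibility result holds for complete unweighted binary trees, and it extends to all sketches and interactive protocols of constant size. The matching algorithm propagates min-hashes up the tree without losing a constant factor at every level. We also determine the order of the exponent for all $N^{-1/100}\le\epsilon\le 1/2$.

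## 1 Introduction

Hierarchical data is repetitive. A word appears in many paragraphs of a book, and a file is copied into many directories. Two such objects can contain the same words, and even the same paragraphs, and still be organized very differently. A natural way to compare them is to superimpose their trees so that as many leaf labels as possible agree. To search a large collection under this measure, one wants a short sketch of each tree that is likely to match for close trees and unlikely to match for far ones.

Gollapudi and Panigrahy [6] obtained such a sketch by passing two min-hashes from every node to its parent. Their analysis separates distance $\delta$ from distance $1-\epsilon$. It treats the height as a small constant, and it requires distinct leaf labels, so that a subtree can resemble only a few subtrees of the other tree. In this work we allow repeated labels and logarithmic height, and we find the best guarantee of this form up to a constant factor in the exponent.

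### 1.1 Related Work

The sketch of [6] for a tree of height $h$ consists of $2^{h-1}$ labels. Other recursive min-hash schemes have been applied to text [4] and to merge trees [11]. The distance is a form of Vershik's iterated Kantorovich metric [16] and of the nested distance [14], and it is related to the tree mover's distance [5].

With repeated labels, trees of height two already contain the Earth Mover's Distance (EMD) over the Hamming cube. For that metric, Khot and Naor [9] proved an embedding lower bound using cosets of a code. Andoni, Indyk and Krauthgamer [1] gave a communication lower bound and an embedding with polylogarithmic distortion, and Jayaram, Waingarten and Zhang [8] improved the approximation by data-dependent hashing. For trees with $N$ leaves, these lower bounds are of order $\log N$. Applying an EMD sketch level by level loses at least a constant factor each time, which is polynomial in $N$ on binary trees. We know of no published superlogarithmic lower bound for our problem, and of no published subpolynomial upper bound.

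Our lower bound uses the coset method of [9] and the Fourier analysis of protocols from [1, 2]. Its recursion forces every useful Fourier character to branch repeatedly. This outline also underlies the recent lower bound for embedding string edit distance [13], and it is the usual distance argument for concatenated quantum codes [10]. The new ingredient is a recursive step that branches widely while losing exponentially little distance. The analysis of our algorithm includes a telescoping sum of entropies, in the spirit of correlation rounding [15].

### 1.2 Contributions of this study

All logarithms are to base two. Consider weighted trees with at most $N=2^n$ leaves and uniform height at most $n$. Let $\delta^*(N,\epsilon)$ be the supremum of those $\delta$ for which some random hash function matches $\delta$-near trees with probability at least $3/4$ and $(1-\epsilon)$-far trees with probability at most $1/4$. For large $N$ and $N^{-1/100}\le\epsilon\le1/2$, we prove that
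$$\log\frac1{\delta^*(N,\epsilon)}=\Theta\Big(\frac{n\log\ell}{\ell}\Big),\qquad\text{where }\ell=\Big\lceil\log\frac n\epsilon\Big\rceil .$$
Thus the best approximation factor $(1-\epsilon)/\delta$ is $N^{\Theta(\log\log\log N/\log\log N)}$ for constant $\epsilon$. It falls to a power of $\log N$ at $\epsilon=N^{-1/100}$.

Section 4 constructs the hard trees from a game. A player almost always loses this game against a random opponent, but can win whenever the opponent is confined to a short list of plays. Section 5 gives the matching algorithm. It organizes min-hashes by *rank*, pays mainly for the number of ranks, and needs only $O(n/\ell)$ of them.

## 2 Models and Definitions

Trees are finite, rooted and unordered, and all leaves of a tree have the same depth. Leaves have height zero and carry labels from a countably infinite set. A label may occur any number of times. Each internal node $u$ has a probability distribution $\alpha_u$ on its children, which is uniform in an unweighted tree. We identify a node with its subtree.

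Let $\mathcal T_n$ be the class of trees with height at most $n$ and at most $2^n$ leaves. The height condition is automatic if every internal node has at least two children. We only compare trees of equal height.

We write $TV$ for total variation distance and $H$ for entropy. We use the following weighted version [12] of the min-hash [3].

**Definition 1.** Give each key $\kappa$ in a countable set an independent exponential random variable $X_\kappa$ of mean one. For a finitely supported distribution $q$, the *min-hash* $MH(q)$ is the key that minimizes $X_\kappa/q(\kappa)$.

The key $MH(q)$ has distribution $q$. A key $\kappa$ in the supports of both $q$ and $q'$ is chosen by both with probability
$$\Big(\sum_\lambda\max\Big\{\frac{q(\lambda)}{q(\kappa)},\frac{q'(\lambda)}{q'(\kappa)}\Big\}\Big)^{-1}\ge\frac{\min\{q(\kappa),q'(\kappa)\}}{1+TV(q,q')}.$$
These two facts give
$$TV(q,q')\le\Pr[MH(q)\ne MH(q')]\le2\,TV(q,q').\tag{1}$$

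**Definition 2.** A random hash function is *$(\delta,\Delta,p_1,p_2)$-sensitive* if any two trees at distance at most $\delta$ match with probability at least $p_1$, and any two at distance at least $\Delta$ match with probability at most $p_2$.

A *$(\delta,\Delta)$-protocol* is a public-coin communication protocol between two parties holding one tree each. With probability at least $2/3$, its transcript correctly tells distance at most $\delta$ from distance at least $\Delta$. Comparing two sketches is a special case.

## 3 Similarity measures for trees

**Definition 3 ([6]).** Two leaves have distance $0$ if their labels agree and $1$ otherwise. For internal nodes of equal height,
$$d(u,u')=\min_f\sum_{y,y'}f(y,y')\,d(y,y'),$$
where $f$ ranges over the couplings of $\alpha_u$ and $\alpha_{u'}$. The similarity is $sim=1-d$.

A *joint descent* of trees $T,T'$ of height $h$ is a random process $(u_j,u'_j)_{j=0}^h$ that starts at the two roots. Given everything that happened up to time $j$, the node $u_{j+1}$ must have law $\alpha_{u_j}$ and the node $u'_{j+1}$ must have law $\alpha_{u'_j}$.

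**Lemma 1.** *A joint descent ends in equal labels with probability at most $sim(T,T')$. If $T\in\mathcal T_n$, then $\sum_{j<h}E[H(\alpha_{u_j})]\le n$.*

*Proof.* By Definition 3, $E[d(u_j,u'_j)]$ is nondecreasing in $j$, which gives the first claim. By the chain rule, the sum in the second claim is the entropy of the leaf $u_h$. □

## 4 Trees that are hard to sketch

We build trees from a game between a *player* and *nature*. The player's moves will correspond to the choice of a superimposition, and nature's moves to the choice of a random leaf. We begin with one round and then pass to trees of larger height.

### 4.1 One round

Fix an integer $\ell\ge2$. We want a round of $O(\ell)$ binary moves with two properties. The player wins with probability at most $4^{-\ell}$ against random moves, yet can win against any given list of $\ell$ plays of nature.

This is impossible for large $\ell$ if the player makes all of its moves first. By a union bound, $O(1)$ random plays would then defeat all $2^{O(\ell)}$ choices of the player. We therefore interleave the moves.

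Let $V=\mathbb F_2^{4\ell}$ and $\Sigma=\mathbb F_2^{16}$.

**Lemma 2.** *There are linear maps $P:V\to\Sigma^{4\ell}$ and $Q:\mathbb F_2^{22\ell}\to\Sigma^{4\ell}$ such that*

1. *for all $v\neq0$ and all $a$, the word $Pv+Qa$ has at least $2\ell$ nonzero symbols;*
2. *the symbols of $Qa$ in any $\ell$ positions can be set arbitrarily by the choice of $a$.*

*Proof.* Choose $P$ and $Q$ uniformly at random. For fixed $v\ne0$ and $a$, the word $Pv+Qa$ is uniform. It has at least $2\ell$ zero symbols with probability at most $2^{4\ell}2^{-32\ell}$. There are at most $2^{26\ell}$ pairs $(v,a)$, so property 1 fails with probability at most $4^{-\ell}$.

For a fixed set of $\ell$ positions, the corresponding $16\ell$ rows of $Q$ are dependent with probability at most $2^{16\ell-22\ell}$. There are at most $2^{4\ell}$ such sets, so property 2 also fails with probability at most $4^{-\ell}$. □

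A *round* starts in a state $v\in V$. The player chooses $a\in\mathbb F_2^{22\ell}$, which determines $w=Pv+Qa$. Then, for $t=1,\dots,4\ell$ in turn, the player chooses a bit $z_t$ and nature replies with a symbol $r_t\in\Sigma$. The new state $v'\in V$ is given by
$$v'_t=z_t+\langle w_t,r_t\rangle .$$
A round consists of $22\ell+4\ell+64\ell=90\ell$ binary moves. The player wants to reach the state $0$.

**Lemma 3.** *If $v\ne0$ and nature plays uniformly at random, then $\Pr[v'=0]\le4^{-\ell}$ for every strategy. On the other hand, for every $v$ and every set $S\subseteq\Sigma^{4\ell}$ of size at most $\ell$, some strategy achieves $v'=0$ against all members of $S$.*

*Proof.* Whenever $w_t\neq0$, the bit $v'_t$ is uniform given the moves before $r_t$. There are at least $2\ell$ such positions, which proves the first claim.

For the second, call $t$ a *branching position* if two members of $S$ agree before $t$ and differ at $t$. The number of distinct prefixes grows at each such position, so there are fewer than $\ell$ of them. By Lemma 2, the player can choose $a$ so that $w_t=0$ at all branching positions, and it plays $z_t=0$ there. At any other position, $r_t$ is determined on $S$ by the earlier symbols, and the player chooses $z_t=\langle w_t,r_t\rangle$. □

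### 4.2 Trees of larger height

Now play $J\ge1$ rounds, each starting in the state where the previous one ended. Put
$$b=\ell^J,\qquad\Delta=(1-4^{-\ell})^J.$$
Write $\zeta$ for the sequence of all the player's bits, and $r\in R=\mathbb F_2^{64\ell J}$ for the sequence of all nature's bits. Let $v(v_0,\zeta,r)$ be the final state when the initial state is $v_0$. For fixed $r$, it is linear in $(v_0,\zeta)$.

A *strategy* is a map $r\mapsto\xi(r)$ giving the player's bits, in which each bit depends only on the earlier moves of nature. It defines a vector $\gamma_\xi\in V^R$ by $\gamma_\xi(r)=v(0,\xi(r),r)$. These vectors form a subspace $C$.

Fix a state $v^*\ne0$ and define $g\in V^R$ by $g(r)=v(v^*,0,r)$. Then $g+\gamma_\xi$ lists the final states reached by $\xi$ from $v^*$.

**Lemma 4.** *Every $\gamma\in C$ differs from $g$ on at least a $\Delta$ fraction of $R$. For every $S\subseteq R$ with $|S|<b$, some $\gamma\in C$ agrees with $g$ on $S$.*

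*Proof.* By Lemma 3, the state stays nonzero through all $J$ rounds with probability at least $\Delta$. This is the first claim.

For the second, we show by induction on $J$ that, from any initial state, some strategy ends in $0$ against all members of $S$. For $J=0$ the set $S$ is empty. For $J\ge1$, call a first-round play of nature *heavy* if at least $\ell^{J-1}$ members of $S$ begin with it. There are fewer than $\ell$ heavy plays. By Lemma 3 the player can reach $0$ against all of them, and it then stays at $0$ by playing zeros. After any other first round, the induction hypothesis applies. □

Let $\Gamma=V\times\mathbb F_2^B$ for a large integer $B$, and regard $V$ as a subspace of $\Gamma$. The extra bits will prevent noise from creating matches.

For $x\in\Gamma^R$, let $T(x)$ be the complete unweighted binary tree of height $90\ell J$ whose root-to-leaf paths are the plays $(\zeta,r)$, with the bits in the order in which they are played. The leaf $(\zeta,r)$ has the label
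$$\big(r,\ x(r)+v(0,\zeta,r)\big).$$

**Lemma 5.** *For $\gamma\in C$, the unordered trees $T(x)$ and $T(x+\gamma)$ are equal. Moreover,*
$$sim(T(x),T(x'))=\max_{\gamma\in C}\ \Pr_r[x(r)+x'(r)=\gamma(r)].$$

*Proof.* For a strategy $\xi$, the bijection $(\zeta,r)\mapsto(\zeta+\xi(r),r)$ preserves common prefixes. It carries the labels of $T(x+\gamma_\xi)$ to those of $T(x)$.

For the formula, consider the game that starts at $0$ and is won if the final state is $x(r)+x'(r)$. Take partial plays $(\zeta,r)$ in $T(x)$ and $(\zeta',r)$ in $T(x')$ of the same length. We claim that their similarity is the optimal probability of winning from the position $(\zeta+\zeta',r)$ against a uniformly random nature.

At the leaves this holds by linearity. Before a move of nature, children with different bits have no label in common, so the similarity is the average over the two values of the bit. Before a move of the player, the similarity of two children depends only on the sum of their bits, so the best coupling attains the larger of two values. These are the recurrences for the value of the game. At the roots, the claim is the stated formula. □

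### 4.3 Bounds on the matching probabilities

Let $x\in\Gamma^R$ be uniform. Let $e\in\Gamma^R$ be independent noise: each coordinate is independently *resampled*, that is, made uniform in $\Gamma$, with probability $\nu$, and is zero otherwise. We compare
$$\text{the near pair }\big(T(x),T(x+e)\big)\quad\text{and the far pair }\big(T(x),T(x+g+e)\big).$$

By Lemma 5, the distance of the near pair is at most the fraction of resampled coordinates. Except with probability $|R|2^{-B}$, every resampled coordinate has $e(r)\notin V$. In that case $g+e+\gamma$ can vanish only where $g+\gamma$ does, so the far pair has distance at least $\Delta$ by Lemmas 4 and 5.

**Lemma 6.** *Let $\phi,\psi:\Gamma^R\to\mathbb R$, where $\phi(x)$ depends only on $T(x)$. With $\|\phi\|^2=E[\phi(x)^2]$, we have*
$$E[\phi(x)\psi(x+e)]-E[\phi(x)\psi(x+g+e)]\le2\exp(-\nu b)\,\|\phi\|\,\|\psi\|.$$

*Proof.* For a character $\chi$ of $\Gamma^R$, let $|\chi|$ be the number of coordinates on which it depends. The left side equals
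$$\sum_\chi\hat\phi(\chi)\hat\psi(\chi)(1-\nu)^{|\chi|}(1-\chi(g)).$$
Since $\phi$ is invariant under $C$, a character with $\hat\phi(\chi)\ne0$ is trivial on $C$. If also $|\chi|<b$, then Lemma 4 gives $\gamma\in C$ with $\chi(g)=\chi(\gamma)=1$. So only terms with $|\chi|\ge b$ remain. The bound follows from the Cauchy–Schwarz inequality and Parseval's identity. □

**Theorem 1.** *Let $\ell\ge2$, $J\ge1$ and $0<\delta<\Delta=(1-4^{-\ell})^J$. On complete unweighted binary trees of height $90\ell J$, every $(\delta,\Delta,p_1,p_2)$-sensitive hash has*
$$p_1-p_2\le3\exp(-\delta\ell^J/6),$$
*and every $(\delta,\Delta)$-protocol uses at least $\delta\ell^J/7-6$ bits.*

*Proof.* For hashing, take $\nu=\delta/2$. Fix the hash function, apply Lemma 6 with $\phi=\psi$ the indicator of a bucket, and sum over the buckets. This shows that the matching probability of the near pair exceeds that of the far pair by at most $2\exp(-\delta b/2)$. By the Chernoff bound, the near pair has distance above $\delta$ with probability at most $\exp(-\delta|R|/6)$, and $|R|\ge b$. Averaging over the hash function gives
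$$p_1-p_2\le2\exp(-\delta b/2)+\exp(-\delta b/6)+|R|2^{-B}.$$
Now let $B\to\infty$.

For a protocol with $s$ bits, take $\nu=\delta/20$ and $B$ large. By Markov's inequality, the probabilities of the answer "near" on the two pairs differ by at least $\frac23\cdot\frac{19}{20}-\frac13-|R|2^{-B}\ge\frac14$. Fix the coins so that this remains true.

The inputs answered "near" form at most $2^s$ disjoint rectangles. If $\phi_k,\psi_k$ are the indicators of their sides, then $\sum_k\|\phi_k\|^2\|\psi_k\|^2\le1$, and hence $\sum_k\|\phi_k\|\|\psi_k\|\le2^{s/2}$. Lemma 6 gives $\frac14\le2^{1+s/2}\exp(-\delta b/20)$, which implies the claim. □

## 5 Sketching algorithms for trees with repeated labels

We now show that Theorem 1 has the right exponent, even for weighted trees of arbitrary shape in $\mathcal T_n$. Fix $n\ge2$ and $\epsilon\in(0,1)$, and set
$$\ell=\Big\lceil\log\frac n\epsilon\Big\rceil,\qquad L=\Big\lceil\frac{16n}{(1-\epsilon)\ell}\Big\rceil+1,\qquad c=\lceil\ell\log(4L)\rceil .$$

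### 5.1 Propagating min-hashes by rank

For each height we define random *tree-hashes* $TH_i$ for $i\ge1$ and *compound tree-hashes* $CTH_i$ for $i\ge0$. We call $i$ the rank.

The function $CTH_i$ lists $c$ instances of $TH_1$, then $c$ instances of $TH_2$, and so on up to $TH_i$, all independent. Thus $CTH_0$ is empty. For $k\le i$, the *rank-$k$ prefix* of $CTH_i$ is an instance of $CTH_k$.

The function $TH_{i+1}$ uses $CTH_i$ to name the nodes. Each node picks one name by a min-hash and keeps all its children with that name. A final min-hash then selects a path of the pruned tree, described by its names.

**Algorithm 1.** $TH_{i+1}(T)$, for $T$ of height $h$

1. For each $t<h$, draw an instance $F_t$ of $CTH_i$ for height $t$ and a min-hash $MH_t$. Draw one more min-hash $MH$. All of these are independent.
2. For each leaf $u$, let $\mu_u$ be the point mass on its label.
3. For $t=0,\dots,h-1$ and each node $u$ of height $t+1$:
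   - Let $q_u$ be the law of the name $F_t(y)$ for $y\sim\alpha_u$, and let $\kappa_u=MH_t(q_u)$.
   - Let $\mu_u$ be the law of the pair $(\kappa_u,\omega)$, where $y\sim\alpha_u$ is conditioned on $F_t(y)=\kappa_u$, and $\omega\sim\mu_y$.
4. Return $MH(\mu_T)$.

We call the collection $(F_t,MH_t)_t$ a *pruning of rank $i$*. A pruning of rank zero removes nothing, so $TH_1$ is an ordinary min-hash of the leaf labels. The sketch of a tree $T$ is $CTH_L(T)$.

Let $\sigma_k(u,u')=\Pr[TH_k(u)\ne TH_k(u')]$ and $Z_k=\sigma_1+\dots+\sigma_k$, with $Z_0=0$. By independence,
$$\Pr[CTH_k(u)=CTH_k(u')]=\prod_{m\le k}(1-\sigma_m(u,u'))^c\le2^{-cZ_k(u,u')}.\tag2$$

### 5.2 Lower bound $p_1$ on the matching probability

Within one rank, the errors made at different heights add up instead of multiplying.

**Lemma 7.** *Let $K_i(j)=(11c\ell)^i(1+1/\ell)^j$. For trees $u,u'$ of height $j$,*
$$\Pr[CTH_i(u)\ne CTH_i(u')]\le K_i(j)\,d(u,u').$$

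*Proof.* The case $i=0$ is trivial. Assume the claim for $i$. Let $D(u,u')=E[TV(\mu_u,\mu_{u'})]$ under a pruning of rank $i$. For leaves, $D=d$.

Let $u,u'$ have height $t+1$, and let $f$ be an optimal coupling of their children. Condition on $F_t$, and let $\beta$ be the $f$-mass of the pairs with different names. Then $TV(q_u,q_{u'})\le\beta$. For a name $\kappa$, let $f_\kappa$ be the $f$-mass of the pairs in which both children are named $\kappa$, and let $M_\kappa=\max\{q_u(\kappa),q_{u'}(\kappa)\}$. We have $f_\kappa\le M_\kappa$ and
$$\sum_\kappa(M_\kappa-f_\kappa)\le(1+\beta)-(1-\beta)=2\beta .$$

By (1), the event $\kappa_u\ne\kappa_{u'}$ has probability at most $2\beta$. The event $\kappa_u=\kappa_{u'}=\kappa$ has probability at most $M_\kappa$. On the latter event, the numbers $f(y,y')/M_\kappa$ form a partial coupling of the retained children, so
$$TV(\mu_u,\mu_{u'})\le1-\frac{f_\kappa}{M_\kappa}+\sum_{y,y'\text{ named }\kappa}\frac{f(y,y')}{M_\kappa}\,TV(\mu_y,\mu_{y'}).$$
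The distributions $\mu_y,\mu_{y'}$ are independent of $F_t$ and $MH_t$. Averaging therefore gives
$$D(u,u')\le4E[\beta]+\sum_{y,y'}f(y,y')D(y,y'),$$
and $E[\beta]\le K_i(t)\,d(u,u')$ by hypothesis.

By induction on the height, $D\le(1+4\sum_{t<j}K_i(t))\,d\le5\ell K_i(j)\,d$ at height $j$. So (1) gives $\sigma_{i+1}\le10\ell K_i(j)\,d$. By a union bound, the values of $CTH_{i+1}$ differ with probability at most $(1+10c\ell)K_i(j)\,d\le K_{i+1}(j)\,d$. □

### 5.3 Upper bound $p_2$ on the matching probability

**Lemma 8.** *If $T,T'\in\mathcal T_n$ and $sim(T,T')\le\epsilon$, then $\Pr[CTH_L(T)=CTH_L(T')]\le2^{-n}$.*

We will turn agreement of the sketches into a joint descent that ends in equal labels. The descent follows a pruning of high rank. When the two sides choose different names, it moves to a slightly lower rank and tries again. Each attempt succeeds with only a small probability, governed by the entropy left in the pruned tree, but there are many attempts.

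We first show that this entropy is small for most ranks. Let $G_i(u)=E[H(\mu_u)]$ under a pruning of rank $i$.

**Lemma 9.** *Every internal node $u$ satisfies $G_i(u)\ge E_{y\sim\alpha_u}[G_i(y)]$. For $T\in\mathcal T_n$, we have $\sum_{i\ge0}G_i(T)\le n$.*

*Proof.* Let $F$ be the function naming the children of $u$, and let $\mathcal P$ be the part of the pruning that defines their distributions $\mu_y$. Draw $y\sim\alpha_u$ and a min-hash $MH$ independently, and put $\omega=MH(\mu_y)$. Then $\omega$ has law $\mu_y$, and it is the value at $y$ of an instance of $TH_{i+1}$ that is independent of $F$.

Given $F$ and $\mathcal P$, the name $\kappa_u$ has the same law as $F(y)$. Hence
$$G_i(u)=H(\omega\mid F(y),F,\mathcal P),\qquad E_y[G_i(y)]=H(\omega\mid y,F,\mathcal P).$$
Their difference is a conditional mutual information, so it is nonnegative. By the symmetry of mutual information, it equals
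$$H(y\mid F(y),F)-H(y\mid\omega,F(y),F,\mathcal P).$$
Call the first term $\eta_i$. It is the entropy of $y$ given an instance of $CTH_i$ and its value at $y$. The second term is at least $\eta_{i+1}$, which results from conditioning further on $MH$, on $c-1$ more instances of $TH_{i+1}$, and on their values at $y$.

So $G_i(u)-E_y[G_i(y)]\le\eta_i-\eta_{i+1}$, and the sum over $i$ is at most $\eta_0=H(\alpha_u)$. Since $G_i$ vanishes at the leaves, the second claim follows from Lemma 1. □

**Lemma 10.** *For a pruning of rank $i$ and any $\tau>0$,*
$$E\Big[\sum_\omega\mu_u(\omega)\mu_{u'}(\omega)\Big]\ge2^{-\tau}\Big(1-\sigma_{i+1}(u,u')-\frac{G_i(u)}\tau\Big).$$

*Proof.* Fix the pruning. By Markov's inequality, the $\omega$ with $\mu_u(\omega)<2^{-\tau}$ have total $\mu_u$-mass at most $H(\mu_u)/\tau$. Every other $\omega$ contributes at least $2^{-\tau}\min\{\mu_u(\omega),\mu_{u'}(\omega)\}$. So the sum is at least $2^{-\tau}(1-TV(\mu_u,\mu_{u'})-H(\mu_u)/\tau)$. Take expectations and use the first inequality of (1). □

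**A step of rank $i$.** Let $1\le i<L$, and let $u,u'$ be internal nodes of equal height. Draw a fresh instance $F$ of $CTH_i$ to name their children, and a fresh min-hash $MH$. Given $F$, put
$$w(\kappa)=\Pr[MH(q_u)=MH(q_{u'})=\kappa]\le\min\{q_u(\kappa),q_{u'}(\kappa)\}.$$

- If $MH(q_u)=MH(q_{u'})$, the step *succeeds*, and both sides take this name.
- Otherwise the step *fails*, and the two names are drawn afresh from a coupling of the normalized remainders $q_u-w$ and $q_{u'}-w$. We use the greedy coupling: match as much mass as possible between equal names, then between names with equal rank-$(i-1)$ prefixes, and so on.

In either case, draw children $y\sim\alpha_u$ and $y'\sim\alpha_{u'}$ independently, conditioned on having the chosen names. The chosen names have laws $q_u$ and $q_{u'}$, so $y$ and $y'$ have laws $\alpha_u$ and $\alpha_{u'}$. The *agreement* of the step is the largest $k\le i$ for which the rank-$k$ prefixes of the chosen names are equal.

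**Lemma 11.** *In a step of rank $i$,*
$$E[(i-1-k)^+]\le Z_i(u,u'),\qquad c\,E[Z_k(y,y')]\le H(\alpha_u)+H(\alpha_{u'})+\log L.$$

*Proof.* Fix $m\le i$ and condition on $F$. The successful case and the greedy coupling together match as much mass as possible within each rank-$m$ prefix. So $\Pr[k<m\mid F]$ is the total variation distance between the laws of the rank-$m$ prefixes under $q_u$ and $q_{u'}$.

An instance of $TH_{m+1}$ begins with a min-hash of exactly such a law. Hence (1) gives $\Pr[k<m]\le\sigma_{m+1}(u,u')$. Summing over $1\le m\le i-1$ proves the first inequality.

For the second, let $\pi$ be the joint law of $(y,y',k)$. A particular triple can occur only if the rank-$k$ prefixes of $F(y)$ and $F(y')$ are equal. By (2), $\pi(y,y',k)\le2^{-cZ_k(y,y')}$, and so $c\,E[Z_k(y,y')]\le H(\pi)$. The claim follows because entropy is subadditive and $k$ takes at most $L$ values. □

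We can now bound the matching probability of far trees.

*Proof of Lemma 8.* The case of height zero is immediate, so let the height be $h\ge1$. We define a joint descent $(u_j,u'_j)$ together with a current rank $i_j$. Start with $k_0=L$ and $i_0=L-1$.

While $i_j\ge1$ and $j<h$, take a step of rank $i_j$ and let $k_{j+1}$ be its agreement. If the step succeeds, put $i_{j+1}=i_j$, which equals $k_{j+1}$. If it fails, put $i_{j+1}=k_{j+1}-1$. Once the rank is below $1$, finish the two paths independently and set all later $k_j$ to zero.

Let
$$Y=\sum_{j=0}^hE[Z_{k_j}(u_j,u'_j)].$$
The second inequality of Lemma 11, together with Lemma 1, gives
$$Y\le Z_L(T,T')+\frac{2n+n\log L}c\le Z_L(T,T')+\frac n\ell.\tag3$$

A *phase* begins at time $0$, and again after each failure that leaves the rank at least $1$. Let $\Phi$ be the number of phases. Different phases have different ranks and different starting times. A phase that begins at time $j$ has rank $k_j-1$.

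*Part 1: far trees force many phases.* A name of positive rank determines the label of a leaf. So if the final labels differ, the rank has fallen from $L-1$ to at most $0$.

Each phase contains at most one failure, and a failure lowers the rank by $i_j-k_{j+1}+1\le2+(i_j-1-k_{j+1})^+$. Since $i_j\le k_j$, the first inequality of Lemma 11 bounds the expected sum of the last terms by $Y$. The final labels differ with probability at least $d(T,T')$ by Lemma 1. Therefore
$$(L-1)\,d(T,T')\le2E[\Phi]+Y.\tag4$$

*Part 2: many phases force some similarity.* Say that a phase *wins* if all remaining steps succeed and the final labels are equal. A successful step makes the same choices as one level of a pruning, and different heights use independent coins. So a phase of rank $i$ that begins at $(u,u')$ wins with conditional probability $E[\sum_\omega\mu_u(\omega)\mu_{u'}(\omega)]$, which Lemma 10 bounds from below.

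We sum that bound over the phases. If the phase begins at time $j$, then $i+1=k_j$ and so $\sigma_{i+1}(u,u')\le Z_{k_j}(u_j,u'_j)$. These terms have expected sum at most $Y$.

For each fixed $i$, the sequence $G_i(u_j)$ is a nonnegative supermartingale by Lemma 9. Stop it when a phase of rank $i$ begins. By optional stopping, the term $G_i(u)$ of that phase, taken as zero if there is no such phase, has expectation at most $G_i(T)$. These expectations sum to at most $n$.

At most one phase wins, and then the final labels are equal. By Lemma 1,
$$sim(T,T')\ge2^{-\tau}\big(E[\Phi]-Y-n/\tau\big).\tag5$$

*Conclusion.* Combining (3), (4) and (5) gives
$$(L-1)(1-\epsilon)\le2^{\tau+1}\epsilon+\frac{2n}\tau+\frac{3n}\ell+3Z_L(T,T').$$
Take $\tau=\ell/2$. Since $\epsilon<2n\,2^{-\ell}$, we have $2^{\tau+1}\epsilon<4n\,2^{-\ell/2}\le5n/\ell$. The left side is at least $16n/\ell$, so $3Z_L(T,T')\ge4n/\ell$. As $c\ge\ell$, the lemma follows from (2). □

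### 5.4 Connections to Locality-Sensitive Hashing

Lemmas 7 and 8 give the following guarantee.

**Theorem 2.** *Let $K=(11c\ell)^L(1+1/\ell)^n$. For every $\delta\le1/K$, the hash $CTH_L$ is $(\delta,\,1-\epsilon,\,1-K\delta,\,2^{-n})$-sensitive on $\mathcal T_n$. If $\epsilon\le1/2$ and $\ell\le n$, then $\log K=O(n\log\ell/\ell)$.*

For the last assertion, note that $L\le34n/\ell$ and $c=O(\ell^2)$ in this range. The same estimate holds for any fixed $\epsilon\in(1/2,1)$, with a constant that depends on $\epsilon$.

Take $\delta=1/(4K)$, so that $p_1=3/4$ and $p_2=2^{-n}$. For a database of $M$ trees of one height in $\mathcal T_n$, the reduction of Indyk and Motwani [7] builds $O(M^\rho)$ hash tables, where $\rho=\log(1/p_1)/\log(1/p_2)<1/n$. If the query has a neighbor within distance $\delta$, then with constant probability the search finds a tree within distance $1-\epsilon$ after $O(M^\rho)$ distance computations.

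For $n\ge4$, passing the hash through a random function with four values also gives a $(\delta,1-\epsilon)$-protocol with two bits per tree.

We can now determine the threshold $\delta^*$ of Section 1.2.

**Theorem 3.** *Let $N=2^n$ be sufficiently large, let $N^{-1/100}\le\epsilon\le1/2$, and let $\ell=\lceil\log(n/\epsilon)\rceil$. Then, with absolute constants,*
$$\log\frac1{\delta^*(N,\epsilon)}=\Theta\Big(\frac{n\log\ell}\ell\Big).$$
*For every fixed $\epsilon\in(0,1)$, we have $\delta^*(N,\epsilon)=N^{-\Theta(\log\log\log N/\log\log N)}$. Both statements remain true if hashes are replaced by $(\delta,1-\epsilon)$-protocols with any fixed number $s\ge4$ of bits.*

*Proof.* Theorem 2 and the two-bit sketch show that $\delta=1/(4K)$ is attainable.

For the converse, note that $90\ell\le n$ for large $n$. Put $J=\lfloor n/(90\ell)\rfloor\ge n/(180\ell)$. The trees of Theorem 1 then lie in $\mathcal T_n$, and $\Delta\ge1-J4^{-\ell}\ge1-\epsilon$. Theorem 1 forces $\delta\le11\,\ell^{-J}$ for a hash with $p_1-p_2\ge1/2$, and $\delta\le7(s+6)\,\ell^{-J}$ for a protocol with $s$ bits.

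Finally, for fixed $\epsilon$ we have $\ell=\log\log N+O(1)$. □

**Remark 1.** The far threshold cannot be made arbitrarily small in this result. With $\ell=2$, Theorem 1 forces $\Delta/\delta\ge(15/8)^J/11$ for such a hash at the scale $\Delta=(15/16)^J$, and this ratio is polynomial in the number of leaves. The subpolynomial factor thus depends on the formulation of [6], in which far trees are far in absolute terms.

## 6 Conclusions

For trees of uniform and at most logarithmic height, the hashing guarantee of [6] extends to repeated labels with a subpolynomial approximation factor. For fixed $\epsilon$, the best factor is $N^{\Theta(\log\log\log N/\log\log N)}$. It is attained by propagating min-hashes, and no constant-size sketch improves the order of the exponent. We have not determined the constant in the exponent, or the answer for much taller trees with many nodes of degree one. Our lower bound does not cover data structures that choose their hash functions after seeing the database.
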